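\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\no}[1]{^{(#1)}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\set}[1]{\left\{ #1\right\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the Exact Precision of Sparse Solutions to~the~Multi-Dimensional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how much of the optimal value of an integer multi-dimensional knapsack problem can be lost when at most $k$ types of items may be used and $k$ is large. For constraint matrices of even rank $r$ and all $k\ge Cr^3\log r$, where $C$ is an absolute constant, the guaranteed precision is exactly $2k/(2k+r)$. For every rank $r\ge2$ the worst relative loss is asymptotic to $\floor{r/2}/k$, whereas the classical linear programming argument gives $r/k$. The worst problems are built on the moment curve. For problems with $m$ constraints, the precision is exactly $k/(k+1)$ if $m=2$ and $k$ is large, and the loss has order $m/k$ for all $k\ge m\ge2$. For $m=1$ it is exponentially small in $k$.
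\end{abstract}

\section{Introduction}

The papers \cite{KK92,KK95,CS06} ask how well the integer knapsack problem with one constraint is approximated by its solutions with at most $k$ non-zero coordinates. The quality is measured by the guaranteed precision, which is the infimum of the ratio of the two optimal values. Chirkov, Gribanov and Zolotykh \cite{CGZ20} found this infimum for $m$ constraints and $k=1$. It equals $0.59135\ldots/m$, and the worst problems are direct products of one-dimensional ones.

A single type of items cannot give precision close to $1$. To know how many types are needed for precision $1-\varepsilon$, one has to understand large $k$. This is also the range relevant to approximation schemes, which motivate the question in \cite{CGZ20}. An argument going back to \cite{CHW76} guarantees precision $k/(k+r)$, where $r\le m$ is the rank of the constraint matrix: one keeps the most valuable items, solves a linear program for the others, and rounds down its $r$ basic variables.

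Here we show that exactly half of this rounding loss is unavoidable. For even $r$ and $k\ge Cr^3\log r$ the guaranteed precision over all problems of rank at most $r$ equals
$$
\frac{k}{k+r/2}.
$$
For every $r\ge2$ the relative loss is asymptotic to $\floor{r/2}/k$. These results also give the exact precision for two constraints and large $k$, and its sharp asymptotics for three constraints.

The lower bound on the precision comes from two sparse integer vectors whose errors are small and have opposite signs in every coordinate of a suitable basis. A positive error is repaired by discarding one basic item, and no item has to be discarded for both vectors. For the upper bound we place the items on the moment curve, at parameters that decrease geometrically.

\section{Definitions}

We write $\ZZ_+$ and $\RR_+$ for the non-negative integers and reals, $[n]$ for $\set{1,\dots,n}$, $\one$ for the all-ones vector and $\one_J$ for the indicator vector of a set $J$. Logarithms are binary, and all constants hidden in $O(\cdot)$ are absolute.

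Let $A\in\RR_+^{m\times n}$ have non-zero columns $a_1,\dots,a_n$, and let $b\in\RR_+^m$, $c\in\RR_+^n$. Put
$$
L(A,b)=\set{x\in\ZZ_+^n:~Ax\le b},\qquad
L_k(A,b)=\set{x\in L(A,b):~|\supp x|\le k}.
$$
The {\em integer multi-dimensional knapsack problem} is
\begin{equation}
cx\to\max\qquad\text{s.t. } x\in L(A,b).
\label{f_problem}
\end{equation}
Its {\em rank} is the rank of $A$. The indices $j\in[n]$ are called {\em items}, $c_j$ is the {\em value} of item $j$, and $c(J)=\sum_{j\in J}c_j$. Points of $L_k(A,b)$ are {\em $k$-sparse solutions}. We consider only problems with positive optimal value and define their {\em precision} by
$$
\alpha\no{k}(A,b,c)=\frac{\max\limits_{x\in L_k(A,b)}cx}{\max\limits_{x\in L(A,b)}cx}.
$$
Let $\alpha_{mn}\no{k}$ be the infimum of the precision over problems with $m$ constraints and $n$ items. Let $\beta_{rn}\no{k}$ be its infimum over problems of rank at most $r$ with $n$ items and any number of constraints. Finally,
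$$
\alpha_m\no{k}=\inf_n\alpha_{mn}\no{k},\qquad \beta_r\no{k}=\inf_n\beta_{rn}\no{k}.
$$
Clearly $\alpha_{mn}\no{k}\ge\beta_{mn}\no{k}$. Neither quantity increases with $m$ or $n$, since we may repeat a row, or repeat a column and give it value $0$.

\section{Previous work}\label{sec_previous}

For one constraint, $\alpha_1\no{1}=0.59135\ldots$ \cite{KK92,CS06}, and bounds for $k\ge2$ are given in \cite{CS06}. In this case the loss decays exponentially:
\begin{equation}
1-\alpha_1\no{k}\le2^{-k}.
\label{f_one_dim}
\end{equation}
We recall the reason. A solution of value $V$ with $n$ non-zero terms has two different subsets of terms whose values differ by at most $V/(2^n-1)$, and they can be taken disjoint. Replacing the heavier subset by a second copy of the lighter one reduces the support. It remains to note that $\prod_{n>k}(1-1/(2^n-1))=1-2^{-k}$.

In \cite{CGZ20} the numbers $\alpha_{mn}\no{1}$ are computed for all $m,n$; in particular, $\alpha_m\no{1}=\alpha_1\no{1}/m$. The proof reduces the question to direct products of one-dimensional problems. By (\ref{f_one_dim}), such a product loses at most the fraction $2^{-\floor{k/m}}$ of its optimal value. We shall see that for $m\ge2$ and large $k$ these products are far from the worst.

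The rounding argument used in the approximation schemes of \cite{CHW76,FC84,CKPP00} gives
\begin{equation}
\beta_r\no{k}\ge\frac{k}{k+r}\qquad(k\ge r);
\label{f_classical}
\end{equation}
see the remark after Lemma~\ref{lemma_lp}. The closest improvement that we know of is due to Bringmann, Kulik and W\k{e}grzycki \cite{BKW26}. For the Boolean problem with $m$ constraints they discard $m-1$ items instead of $m$, and in this way create slack in all constraints but one. Their aim is a faster approximation scheme, and they do not study the support.

The support of exactly optimal solutions can be bounded in terms of the size of the entries of an integer matrix $A$ \cite{ES06,ADEOW18}. Kuhlmann, Oertel and Weismantel \cite{KOW24} approximate $Ax$ in norm by $Ay$ with sparse $y$. Their bounds decay exponentially in $k$, but they depend on the matrix and allow errors of either sign. In our setting the entries are arbitrary reals and no constraint may be violated.

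We use several known ideas. The pigeonhole exchange of subsets is that of Eisenbrand and Shmonin \cite{ES06}, also used in \cite{KOW24}. Bases of maximum volume are a standard tool. Two complementary constraints that force an equality appear in the hardness proofs \cite{MC84,KS10}, and our worst problem for $r=2$ has this form. Squares of polynomials are the classical way to prove that the moment curve is neighborly \cite{Gale63}. The new ingredients are the control of signs in Lemma~\ref{lemma_signs}, its use in Lemmas~\ref{lemma_exchange}--\ref{lemma_exact}, and the worst problems of Lemma~\ref{lemma_worst}.

\section{Preliminaries}

Call problem (\ref{f_problem}) {\em reduced} if $b=A\one$, all $c_j$ are positive and $\one$ is an optimal solution. For a reduced problem put $V=c\one$, and call $V-cx$ the {\em loss} of a solution $x$.

\begin{lemma}\label{lemma_reduced}
For every problem there is a reduced problem whose rank, number of items and precision are no larger.
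\end{lemma}

\begin{proof}
Take an optimal solution $x^*$ with $c_j>0$ for all $j\in\supp x^*$. Consider the problem with columns $x^*_ja_j$ and values $x^*_jc_j$ $(j\in\supp x^*)$ and right-hand side $Ax^*$. Each of its solutions $y$ gives a solution $x_j=x^*_jy_j$ of the original problem with the same value and support. Hence $\one$ is optimal, and the precision does not increase.
\qed
\end{proof}

\begin{lemma}\label{lemma_lp}
Let $A$ have rank at most $r$, let $x\in L(A,b)$ and $D\subseteq[n]$. There is $x'\in L(A,b)$ that agrees with $x$ outside $D$ and has at most $r$ non-zero coordinates in $D$, such that $cx-cx'\le c(D')$ for some $D'\subseteq D$ with $|D'|\le r$.
\end{lemma}

\begin{proof}
Maximize $\sum_{j\in D}c_jw_j$ over real $w\ge0$ with $\sum_{j\in D}w_ja_j=\sum_{j\in D}x_ja_j$. The feasible set is a non-empty polytope. An optimal vertex has a support $D'$ of size at most $r$. Put $x'_j=\floor{w_j}$ for $j\in D$.
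\qed
\end{proof}

Suppose that a reduced problem has $n>k\ge r$ and $c_1\ge\dots\ge c_n$. Lemma~\ref{lemma_lp} with $x=\one$ and $D=\set{j:j>k-r}$ gives a $k$-sparse solution with loss at most $\frac rk\,c([k])$. The $k$-sparse solution $\one_{[k]}$ has value $c([k])$. Taking the better of the two proves (\ref{f_classical}).

The next lemma is the main tool. Put
$$
\sigma(d,N)=\floor{10\,d\,(d+1+\log N)\log N}.
$$

\begin{lemma}\label{lemma_signs}
Let $v_1,\dots,v_h\in[-1,1]^d$, and let $N\ge\max\set{h,d,2}$ be an integer. There are $y^+,y^-\in\ZZ_+^h$, each with at most $\sigma(d,N)$ non-zero coordinates, such that the vectors $e^\pm=\sum_j(y_j^\pm-1)v_j$ satisfy
$$
\|e^\pm\|_\infty\le\frac1N,\qquad
e_i^+e_i^-\le0\quad(i\in[d]),\qquad
e_d^++e_d^-\ge0.
$$
\end{lemma}

\begin{proof}
Let $M$ be the matrix with columns $v_j$, and put
$$
s=\floor{9d\log N}+1,\qquad \rho=\frac1{2dN},\qquad \theta=\frac1{N^2+d}.
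$$
We first reserve a few vectors to produce an error that is small but, in each coordinate, nearly as large as possible. The remaining vectors can then be sparsified with a smaller error in each coordinate.

\smallskip
{\em Step 1: the reserve.} Let $J_0=[h]$. For $i=1,\dots,d$ in turn, let $Z_i$ be the set of all $z\in\set{-1,0,1}^h$ such that $\supp z\subseteq J_{i-1}$, $|\supp z|\le s$ and
$$
|(Mz)_l|\le\theta\mu_l\quad(l<i),\qquad\qquad |(Mz)_l|\le\rho\quad(l\ge i).
$$
This set contains $0$ and is symmetric. Put $\mu_i=\max_{z\in Z_i}|(Mz)_i|$, so that $\mu_i\le\rho$. Choose a maximizer $z\no{i}$ with the sign for which
$$
(Mz\no{i})_i\cdot\sum_{l<i}(Mz\no{l})_i\ge0,
$$
and put $J_i=J_{i-1}\setminus\supp z\no{i}$.

Let $z^*=\sum_i z\no{i}$ and $u=Mz^*$. Then $z^*\in\set{-1,0,1}^h$, and its support $[h]\setminus J_d$ has at most $ds$ elements. The first $i$ summands contribute at least $\mu_i$ to $|u_i|$, and each later one changes $u_i$ by at most $\theta\mu_i$. Therefore
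\begin{equation}
N^2\theta\mu_i=(1-d\theta)\mu_i\le|u_i|\le d\rho=\frac1{2N}\qquad(i\in[d]).
\label{f_u}
\end{equation}

{\em Step 2: exchanges among the other vectors.} We claim that every set $S\subseteq J_d$ of size $s$ contains the support of a non-zero $z\in\set{-1,0,1}^h$ with
\begin{equation}
\sum_jz_j=0,\qquad |(Mz)_i|\le\theta\mu_i\quad(i\in[d]).
\label{f_relation}
\end{equation}
The points $M\one_T$ $(T\subseteq S)$ lie in a cube with side $s$. Divide it into $(2dNs)^d$ cubes with side $\rho$. Classify the subsets $T$ by their cardinality and by the small cube containing $M\one_T$, and let $F_0$ be a largest class. Then $\one_T-\one_{T'}\in Z_1$ for all $T,T'\in F_0$.

Suppose that $\one_T-\one_{T'}\in Z_i$ for all $T,T'\in F_{i-1}$. By the definition of $\mu_i$, the numbers $(M\one_T)_i$ $(T\in F_{i-1})$ lie in an interval of length $\mu_i$. Hence there is a subfamily $F_i$ with $|F_i|\ge\theta|F_{i-1}|$ for which they lie in an interval of length $\theta\mu_i$. If $i<d$, the differences within $F_i$ belong to $Z_{i+1}$, and we continue.

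Since $s,d\le N$ and $N\ge2$, we have $s+1\le N^2$, $2dNs\le N^4$ and $1/\theta\le N^3$. Thus
$$
|F_d|\ge\frac{2^s\,\theta^d}{(s+1)(2dNs)^d}\ge\frac{2^s}{N^{9d}}>1.
$$
Two different members $T,T'$ of $F_d$ give the required $z=\one_T-\one_{T'}$.

\smallskip
{\em Step 3: sparsification.} Start with $w=\one_{J_d}$. As long as some $s$ coordinates of $w$ have a common positive value $g$, take a non-zero $z$ supported on them that satisfies (\ref{f_relation}). Choose its sign so that $(Mz)_d\ge0$, and replace $w$ by $w+gz$.

The changed coordinates become $0$ or $2g$, at least one of them becomes $0$, and $\sum_jw_j$ is preserved. So there are at most $N$ steps, and all positive coordinates are powers of two not exceeding $N$. At the end $|\supp w|\le s(1+\log N)$. By (\ref{f_u}) and (\ref{f_relation}), the vector $f=M(w-\one_{J_d})$ satisfies
$$
|f_i|\le N^2\theta\mu_i\le|u_i|\quad(i\in[d]),\qquad f_d\ge0.
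$$

Put $y^\pm=w+\one_{[h]\setminus J_d}\pm z^*$. These vectors are non-negative. Their supports have size at most $s(d+1+\log N)$, which does not exceed $\sigma(d,N)$ because $s\le10d\log N$. We have $e^\pm=f\pm u$. Hence $|e^\pm_i|\le2|u_i|\le1/N$, $e_i^+e_i^-=f_i^2-u_i^2\le0$ and $e_d^++e_d^-=2f_d\ge0$.
\qed
\end{proof}

\begin{lemma}\label{lemma_exchange}
Consider a reduced problem of rank at most $r$, an integer $N\ge r+1$, and a non-empty set $S$ of at most $N$ items, each of value at most $\gamma$. Let $B\subseteq S$ index a basis of the span of the $a_j$ $(j\in S)$ in which all these vectors have coordinates in $[-K,K]$, where $1\le K\le N$.

Then there are disjoint sets $B^+,B^-\subseteq B$ and solutions $x^+,x^-$ that equal $1$ outside $S$ and have at most $\sigma(r+1,N)+r$ non-zero coordinates in $S$, such that
$$
V-cx^\pm=c(B^\pm)-\varphi^\pm,\qquad |\varphi^\pm|\le\frac{\gamma K}N,\qquad\varphi^++\varphi^-\ge0.
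$$
\end{lemma}

\begin{proof}
For $j\in S\setminus B$ write $a_j=\sum_{i\in B}\xi_{ij}a_i$. Apply Lemma~\ref{lemma_signs} with $d=|B|+1$ to the vectors
$$
v_j=\frac1K\Bigl((\xi_{ij})_{i\in B},\ \frac{c_j}\gamma\Bigr)\qquad(j\in S\setminus B),
$$
whose first $d-1$ coordinates we index by $B$. The sets $B^\pm=\set{i\in B:e_i^\pm>0}$ are disjoint. Let $x^\pm$ equal $y^\pm$ on $S\setminus B$, $0$ on $B^\pm$, and $1$ elsewhere. Then
$$
Ax^\pm-b=\sum_{i\in B^\pm}(Ke_i^\pm-1)a_i+\sum_{i\in B\setminus B^\pm}Ke_i^\pm a_i\le0,
$$
because all coefficients are non-positive and $a_i\ge0$. The remaining assertions hold with $\varphi^\pm=\gamma Ke_d^\pm$.
\qed
\end{proof}

A basis with $K=1$ always exists. Indeed, among the bases contained in a finite family of vectors, take one that spans a parallelepiped of maximum volume. By Cramer's rule, all members of the family have coordinates in $[-1,1]$ in this basis.

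\section{The main result}

\begin{theorem}\label{theorem_main}
There is an absolute constant $C$ such that the following holds for all $r\ge2$.
\begin{enumerate}
\item[\rm(i)] If $r$ is even and $n\ge k\ge Cr^3\log r$, then
$$
\beta_{rn}\no{k}=\max\set{\frac kn,\ \frac{2k}{2k+r}}.
\qquad\text{In particular,}\quad\beta_r\no{k}=\frac{2k}{2k+r}.
$$
\item[\rm(ii)] If $k\ge Cr^2\log r$, then
$$
1-\beta_r\no{k}=\frac{\floor{r/2}}k\left(1+O\left(\frac{r(r+\log k)\log k}{k}\right)\right).
$$
\end{enumerate}
\end{theorem}

We prove the lower bounds on the precision in Lemmas~\ref{lemma_asymptotic} and~\ref{lemma_exact}, and the upper bound in Lemma~\ref{lemma_worst}.

In the first two lemmas put $t=\floor{r/2}$ and $\Lambda=r(r+\log k)\log k$. The ratio $\Lambda/k$ decreases for $k\ge8$. At $k=Cr^2\log r$ and at $k=Cr^3\log r$ we have $\Lambda=O(r^2\log r\cdot\log^2C)$. So, by taking $C$ large, we can make $\Lambda/k$ smaller than any given positive constant in the range of (ii), and $r\Lambda/k$ smaller than any such constant in the range of (i).

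By Lemma~\ref{lemma_reduced}, it suffices to consider reduced problems of rank at most $r$ with $n>k$. We order the items so that $c_1\ge\dots\ge c_n$ and put $c_j=0$ for $j>n$.

\begin{lemma}\label{lemma_asymptotic}
If $k\ge Cr^2\log r$, then $1-\beta_r\no{k}\le t/k+O(r\Lambda/k^2)$.
\end{lemma}

\begin{proof}
Let $N=k^2$ and $p=k-\sigma(r+1,N)-2r$. Then $k-p=O(\Lambda)$, so $p\ge k/2$ if $C$ is large. Put $\gamma=c_p$, and note that $\gamma\le V/p$ and $c_N\le V/N$.

Apply Lemma~\ref{lemma_exchange} to $S=\set{j\in[n]:p<j\le N}$ with $K=1$. One of the sets $B^\pm$ has at most $t$ elements, so the corresponding solution has loss at most $t\gamma+\gamma/N$. Apply Lemma~\ref{lemma_lp} to this solution with $D=\set{j\in[n]:j>N}$. The result has at most $p+\sigma(r+1,N)+2r=k$ non-zero coordinates, and its loss is at most
$$
t\gamma+\frac\gamma N+rc_N\le V\left(\frac tp+\frac{r+1}{k^2}\right)\le V\left(\frac tk+\frac{2t(k-p)+r+1}{k^2}\right).
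$$
This proves the lemma.
\qed
\end{proof}

For the exact formula we must remove the error term. We do so by forcing an item of smaller value into the basis. The resulting saving pays for the positions used in Lemma~\ref{lemma_exchange}.

\begin{lemma}\label{lemma_exact}
If $r=2t$ and $k\ge Cr^3\log r$, then $\beta_r\no{k}\ge k/(k+t)$.
\end{lemma}

\begin{proof}
Put
$$
q=k+t,\qquad N=3q,\qquad\sigma=\sigma(r+1,N),\qquad p=k-\sigma-2r,\qquad\lambda=8r^2+1.
$$
Since $q-p=O(\Lambda)$, for large $C$ we have
\begin{equation}
p\ge1,\qquad 8t(q-p)\le q,\qquad\lambda\le N.
\label{f_parameters}
\end{equation}
Let $\gamma=c_p$. We have to find a $k$-sparse solution with loss at most $tV/q$. The ordering of the items gives
$$
V\ge p\gamma+(q-p)c_q+2qc_N=q\gamma-(q-p)(\gamma-c_q)+2qc_N.
$$
By (\ref{f_parameters}), this implies
\begin{equation}
\frac{tV}q\ge t\gamma-\frac{\gamma-c_q}8+rc_N\ge t\gamma-\frac\gamma8.
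\label{f_budget}
\end{equation}

{\em Claim. In any reduced problem of rank at most $r$, let $S$ be a set of at most $N$ items, each of value at most $\gamma$, that contains an item $u$ with $c_u\ge\gamma/(8r)$. Then some solution equals $1$ outside $S$, has at most $\sigma+r$ non-zero coordinates in $S$, and has loss at most $t\gamma-(\gamma-c_u)/2$.}

\smallskip
To prove the claim, choose a basis of maximum volume in the family consisting of $\lambda a_u$ and the $a_j$ $(j\in S\setminus\set u)$. Let $B$ be its index set.

Suppose that $u\notin B$. The coordinates of $\lambda a_u$ in this basis are at most $1$, so $\lambda a_u\le\sum_{i\in B}a_i$. Hence $\one-\one_B+\lambda\one_{\set u}$ is a solution. Its value exceeds $V$, because $\lambda c_u>r\gamma\ge c(B)$. This contradicts the optimality of $\one$.

Thus $u\in B$, and the unscaled basis $(a_i)_{i\in B}$ satisfies the hypothesis of Lemma~\ref{lemma_exchange} with $K=\lambda$. The losses of the two solutions given by that lemma add up to at most
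$$
c(B^+)+c(B^-)\le c(B)\le(r-1)\gamma+c_u.
$$
The smaller loss is at most $t\gamma-(\gamma-c_u)/2$, which proves the claim.

\smallskip
{\em Case 1: $c_q\ge\gamma/(8r)$.} Apply the claim with $S=\set{j\in[n]:p<j\le N}$ and $u=q$. Then apply Lemma~\ref{lemma_lp} with $D=\set{j\in[n]:j>N}$. We obtain a solution with at most $p+(\sigma+r)+r=k$ non-zero coordinates and loss at most
$$
t\gamma-\frac{\gamma-c_q}2+rc_N.
$$
By the first inequality in (\ref{f_budget}), this is at most $tV/q$.

\smallskip
In the other two cases $c_q<\gamma/(8r)$, and we put $D=\set{j\in[n]:c_j<\gamma/(8r)}$. This set contains all items $j\ge q$ and no item $j\le p$.

\smallskip
{\em Case 2: $c_q<\gamma/(8r)$ and $c(D)<\gamma/8$.} The $k$-sparse solution $\one_{[k]}$ has loss at most
$$
\sum_{k<j<q}c_j+c(D)\le(t-1)\gamma+\frac\gamma8\le t\gamma-\frac\gamma8,
$$
and (\ref{f_budget}) applies.

\smallskip
{\em Case 3: $c_q<\gamma/(8r)$ and $c(D)\ge\gamma/8$.} Adding items of $D$ one at a time, we find $U\subseteq D$ with $\gamma/8\le c(U)\le\gamma/4$. Merge the items of $U$ into one item $u$ with column $\sum_{j\in U}a_j$ and value $c(U)$. A solution of the merged problem gives a solution of the original problem with the same value, by assigning the multiplicity of $u$ to every item of $U$. So the merged problem is reduced, and its rank is at most $r$.

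Apply the claim to the set $S$ consisting of $u$ and all items $j>p$ outside $D$; it has at most $q-p\le N$ elements. Returning to the original problem, we get a solution with loss at most $t\gamma-3\gamma/8$ and with at most $p+\sigma+r$ non-zero coordinates outside $D$. Lemma~\ref{lemma_lp} applied to $D$ makes it $k$-sparse and adds at most $r\cdot\gamma/(8r)=\gamma/8$ to the loss. The total loss is at most $t\gamma-\gamma/4$, and (\ref{f_budget}) applies again.
\qed
\end{proof}

We now describe the worst problems. Let $n\ge t\ge1$, and put
$$
\tau_j=(8n)^{-j}\quad(j\in[n]),\qquad
P_J(\tau)=\prod_{j\in J}\Bigl(1-\frac\tau{\tau_j}\Bigr)^2\quad(J\subseteq[n]).
$$
Let $\mathcal F$ consist of the polynomials $\tau P_J(\tau)$ and $(1-\tau)P_J(\tau)$ with $|J|\le t-1$. Denote by $W(t,n)$ the problem
\begin{equation}
\sum_{j=1}^nx_j\to\max\qquad\text{s.t. }x\in\ZZ_+^n,\quad
\sum_{j=1}^nf(\tau_j)x_j\le\sum_{j=1}^nf(\tau_j)\quad(f\in\mathcal F).
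\label{f_worst}
\end{equation}
Its coefficients are non-negative. All polynomials in $\mathcal F$ have degree at most $2t-1$, so its rank is at most $2t$. The problem $W(1,n)$ has just two constraints.

\begin{lemma}\label{lemma_worst}
The optimal value of $W(t,n)$ is $n$. Every solution with at least $t$ zero coordinates has value at most $n-t$.
\end{lemma}

\begin{proof}
The sum of the two constraints with $J=\emptyset$ is $\sum_jx_j\le n$, and $\one$ is feasible. This proves the first assertion.

Let $x$ be a solution with at least $t$ zero coordinates, and put $z=\one-x$. Then
$$
z_j\le1,\qquad\sum_j|z_j|\le2n,\qquad\sum_jf(\tau_j)z_j\ge0\quad(f\in\mathcal F).
$$
We use two elementary facts.
\begin{enumerate}
\item[(a)] If $z_i\ne0$ and $\tau_j/2\le h(\tau_j)\le\tau_j$ for all $j\ge i$, then $\sum_{j\ge i}h(\tau_j)z_j$ is non-zero and has the sign of $z_i$. Indeed, the first term has absolute value at least $\tau_i/2$, and the others contribute at most $2n\cdot\tau_i/(8n)=\tau_i/4$.
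\item[(b)] If $\xi_1,\dots,\xi_l\ge0$ have sum $X\le1$, then $1-X\le\prod_i(1-\xi_i)\le1-X/2$.
\end{enumerate}

Let $j_1<\dots<j_t$ be the $t$ smallest elements of $\supp z$. Fix $l\in[t]$ and put $J=\set{j_1,\dots,j_{l-1}}$. For $j<j_l$ we have $P_J(\tau_j)z_j=0$. For $j\ge j_l$ each ratio $\tau_j/\tau_i$ $(i\in J)$ is at most $1/(8n)$, so (b) gives $3/4\le P_J(\tau_j)\le1$. By (a), the constraint with $f=\tau P_J$ forces $z_{j_l}>0$. Therefore
$$
z_{j_1}=\dots=z_{j_t}=1.
$$

Now take $J=\set{j_1,\dots,j_{t-1}}$, $f=(1-\tau)P_J$ and $\kappa=1+2\sum_{i\in J}1/\tau_i$. For $j\ge j_t$ we have $\kappa\tau_j\le(2t-1)/(8n)<1$. By (b), the function $h=(1-f)/\kappa$ satisfies the hypothesis of (a) with $i=j_t$. Hence
$$
\sum_{j\ge j_t}z_j=\sum_{j\ge j_t}f(\tau_j)z_j+\kappa\sum_{j\ge j_t}h(\tau_j)z_j>0,
$$
since the first sum on the right is non-negative by feasibility and the second is positive by (a). The left-hand side is an integer, so it is at least $1$. Consequently $\sum_jz_j\ge(t-1)+1=t$.
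\qed
\end{proof}

We can now finish the proof of Theorem~\ref{theorem_main}. By Lemma~\ref{lemma_worst}, the problem $W(t,k+t)$ has precision $k/(k+t)$. So for all $k\ge1$ and $r\ge2$
\begin{equation}
\beta_r\no{k}\le\frac k{k+\floor{r/2}}.
\label{f_upper}
\end{equation}
Together with Lemma~\ref{lemma_asymptotic}, this gives (ii).

For (i), keeping the $k$ most valuable items of a reduced problem gives $\beta_{rn}\no{k}\ge k/n$, and Lemma~\ref{lemma_exact} gives the other lower bound. If $n>k$, equality is attained on $W(t',k+t')$ with $t'=\min\set{r/2,n-k}$, padded to $n$ items by copies of a column with value $0$. The case $n=k$ is trivial. The theorem is proved.

Some lower bound on $k$ is necessary in (i). A $k$-sparse solution is a sum of $k$ one-sparse solutions, so $\beta_r\no{k}\le k\alpha_r\no{1}=0.59135\ldots\cdot k/r$ by \cite{CGZ20}. This is less than $2k/(2k+r)$ for $k\le1.19\,r$.

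\begin{corollary}
Let $r\ge2$ be even, $0<\varepsilon<1$, and $k=\ceil{r(1-\varepsilon)/(2\varepsilon)}$. If $k\ge Cr^3\log r$, then $k$ is the least number of types of items that guarantees precision $1-\varepsilon$ for all problems of rank at most $r$.
\end{corollary}

\begin{proof}
This number suffices by Theorem~\ref{theorem_main}(i), and no smaller one does by (\ref{f_upper}).
\qed
\end{proof}

Part (i) can also be read as a sharp approximate Carath\'eodory theorem for the integer hull.

\begin{corollary}
If $r$ is even, $A$ has rank at most $r$ and $k\ge Cr^3\log r$, then
$$
\frac{2k}{2k+r}\,\conv L(A,b)\subseteq\conv L_k(A,b).
$$
The factor cannot be increased.
\end{corollary}

\begin{proof}
Both polytopes are down-closed in $\RR_+^n$. Hence the inclusion is equivalent to the corresponding inequality between the maxima of $cx$ for all $c\ge0$.
\qed
\end{proof}

We return to the case in which the number of constraints is fixed.

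\begin{corollary}\label{cor_constraints}
\begin{enumerate}
\item[\rm(i)] For all sufficiently large $k$ we have $\alpha_2\no{k}=k/(k+1)$.
\item[\rm(ii)] If $k\to\infty$, then $1-\alpha_3\no{k}\sim1/k$.
\item[\rm(iii)] For all $k\ge m\ge2$
$$
\frac m{8k+2m}\le1-\alpha_m\no{k}\le\frac m{k+m}.
$$
For fixed $m$ and $k\to\infty$, the upper bound improves to $(\floor{m/2}+o(1))/k$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\alpha_m\no{k}\ge\beta_m\no{k}$, and $W(1,k+1)$ has two constraints. With Theorem~\ref{theorem_main} and (\ref{f_classical}), this proves everything except the first inequality in (iii).

For that inequality put $l=\floor{m/2}$, $s=\ceil{l/2}$ and $q=\floor{k/s}+1$. Consider the direct product of $l$ copies of $W(1,q)$: the copies have disjoint variables, and their objective functions are added. It has $2l\le m$ constraints and optimal value $lq$.

Since $sq>k$, a $k$-sparse solution has a zero coordinate in at least $l-s+1$ copies. By Lemma~\ref{lemma_worst}, it loses at least $1$ in each of them. Using $q\le(k+s)/s$ and $s(l-s+1)\ge l(l+2)/4$, we get
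$$
1-\alpha_m\no{k}\ge\frac{l-s+1}{lq}\ge\frac{l+2}{4k+4s}\ge\frac{m+3}{8k+2m+4}\ge\frac m{8k+2m}.
$$
The corollary follows.
\qed
\end{proof}

One might expect (\ref{f_upper}) to be an equality for large $k$ also when $r$ is odd. This is false already for three constraints.

\begin{proposition}
For every $k\ge2$
$$
\beta_3\no{k}\le\alpha_3\no{k}\le\frac{3k-1}{3k+2}<\frac k{k+1}.
$$
\end{proposition}

\begin{proof}
Let $\tau_1,\dots,\tau_{k-1}$ be the parameters of $W(1,k-1)$, and let $T=\sum_j\tau_j$, so that $T<1$. Consider the problem
$$
3\sum_{j=1}^{k-1}x_j+2y_1+y_2+2y_3\to\max
$$
s.t.
\begin{gather*}
y_1+\sum_j\tau_jx_j\le1+T,\qquad 2y_2+3y_3+\sum_j\tau_jx_j\le5+T,\\
\sum_j(1-\tau_j)x_j\le k-1-T.
\end{gather*}
The all-ones vector has value $3k+2$. In any solution $y_1\le1$ and $2y_2+3y_3\le5$, so $y$ contributes at most $5$. Also $\sum_jx_j\le k-1$, by the last constraint and $\tau_j\le1/k$.

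Consider a $k$-sparse solution. If $\sum_jx_j\le k-2$, its value is at most $3k-1$. If $x=\one$, then only one coordinate of $y$ can be non-zero, and $y$ contributes at most $2$. In the remaining case $\sum_jx_j=k-1$ and $x$ has a zero coordinate. By Lemma~\ref{lemma_worst}, $x$ is infeasible for $W(1,k-1)$, so $\sum_j\tau_jx_j>T$. Then $y_1=0$ and $2y_2+3y_3\le4$, and again $y$ contributes at most $2$. In all cases the value is at most $3k-1$.
\qed
\end{proof}

\section{Conclusion}

For large $k$, the guaranteed precision of $k$-sparse solutions equals $2k/(2k+r)$ when the rank $r$ is even, and the relative loss is asymptotic to $\floor{r/2}/k$ for every $r\ge2$. So the exponential convergence known for one constraint disappears as soon as a second constraint is added, and the constant in the classical bound (\ref{f_classical}) is twice the true one for even $r$.

Three questions remain open. We do not know the exact precision for odd $r$. The threshold for $k$ in the exact formula is only known to lie between the orders $r$ and $r^3\log r$. Finally, for $t\ge2$ the problems $W(t,n)$ have many more constraints than their rank. For a fixed number $m\ge4$ of constraints, Corollary~\ref{cor_constraints} therefore places the leading constant of the loss only between $m/8$ and $\floor{m/2}$.

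\begin{thebibliography}{99}

\bibitem{ADEOW18}
Aliev, I., De Loera, J.A., Eisenbrand, F., Oertel, T., Weismantel, R.:
The support of integer optimal solutions.
SIAM J. Optim. 28, 2152--2157 (2018)

\bibitem{BKW26}
Bringmann, K., Kulik, A., W\k{e}grzycki, K.:
Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D.
arXiv:2608.27600 (2026)

\bibitem{CKPP00}
Caprara, A., Kellerer, H., Pferschy, U., Pisinger, D.:
Approximation algorithms for knapsack problems with cardinality constraints.
European J. Oper. Res. 123, 333--345 (2000)

\bibitem{CHW76}
Chandra, A.K., Hirschberg, D.S., Wong, C.K.:
Approximate algorithms for some generalized knapsack problems.
Theoret. Comput. Sci. 3, 293--304 (1976)

\bibitem{CGZ20}
Chirkov, A.Yu., Gribanov, D.V., Zolotykh, N.Yu.:
On the proximity of the optimal values of the multi-dimensional knapsack problem with and without the cardinality constraint.
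arXiv:2004.08589 (2020)

\bibitem{CS06}
Chirkov, A.Yu., Shevchenko, V.N.:
On the approximation of an optimal solution of the integer knapsack problem by optimal solutions of the integer knapsack problem with a restriction on the cardinality.
Diskretn. Anal. Issled. Oper., Ser.~2, 13(2), 56--73 (2006) (in Russian)

\bibitem{ES06}
Eisenbrand, F., Shmonin, G.:
Carath\'eodory bounds for integer cones.
Oper. Res. Lett. 34, 564--568 (2006)

\bibitem{FC84}
Frieze, A.M., Clarke, M.R.B.:
Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: worst-case and probabilistic analyses.
European J. Oper. Res. 15, 100--109 (1984)

\bibitem{Gale63}
Gale, D.:
Neighborly and cyclic polytopes.
In: Convexity, Proc. Sympos. Pure Math., vol.~7, pp. 225--232. AMS (1963)

\bibitem{KK92}
Kohli, R., Krishnamurti, R.:
A total-value greedy heuristic for the integer knapsack problem.
Oper. Res. Lett. 12, 65--71 (1992)

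\bibitem{KK95}
Kohli, R., Krishnamurti, R.:
Joint performance of greedy heuristics for the integer knapsack problem.
Discrete Appl. Math. 56, 37--48 (1995)

\bibitem{KOW24}
Kuhlmann, S., Oertel, T., Weismantel, R.:
Sparse approximation in lattices and semigroups.
arXiv:2410.23990 (2024)

\bibitem{KS10}
Kulik, A., Shachnai, H.:
There is no EPTAS for two-dimensional knapsack.
Inform. Process. Lett. 110, 707--710 (2010)

\bibitem{MC84}
Magazine, M.J., Chern, M.-S.:
A note on approximation schemes for multidimensional knapsack problems.
Math. Oper. Res. 9, 244--247 (1984)

\end{thebibliography}

\end{document}
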